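# Sharp Calibration of the Collinearity Test in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The collinearity test of Botev, Mathur, Moka and Penev asks whether any of $p$ predictors is missing from a generalized linear model fitted to $n$ observations. They prove that an inflated Bonferroni critical value is conservative when $(\ln p)^4=o(n)$. We lower the exponent from 4 to 2. In the same range, we show that simulating errors from the fitted model estimates the whole null distribution, whatever the correlation among the predictors. The test then has asymptotically exact level, even where Gaussian simulation rejects a true null hypothesis with probability tending to one. The exponent 2 is optimal: beyond it, there are designs for which no estimator of the null distribution is locally uniformly consistent. After a vanishing inflation, the simulated critical value is valid for every $p$.

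**Keywords:** collinearity test, generalized linear models, high dimensions, parametric bootstrap, anti-concentration

## 1 Introduction

Since Rao [1], score statistics have allowed one to test for omitted predictors by fitting only the smaller model. Consider a generalized linear model (GLM) with response $\mathbf Y\in\mathbb R^n$, fixed predictors $\mathbf v_1,\dots,\mathbf v_p$ and coefficients $\boldsymbol\beta^*$. Given a set $\mathcal S$ of $s\ge1$ predictors, the null hypothesis is
$$H_0:\quad \beta_j^*=0\ \text{ for all } j\in\mathcal S^c.$$
Botev, Mathur, Moka and Penev [2] test it with the collinearity statistic $T_n$, the largest squared self-normalized score of the omitted predictors. There are three approaches to choosing a critical value for such a maximum.

The first is the Bonferroni bound. Theorem 2 of [2] shows that $T_n$ stays below about $(1+\varepsilon)2\ln p$ with probability tending to one. It assumes that $s$ is fixed, that $(\ln p)^4=o(n)$, and that the scores satisfy a uniform Lipschitz condition. It also assumes that the largest entry $\tau$ of the normalized predictors is $O(\sqrt{\ln(p)/n})$. The resulting test ignores correlation, and its level tends to zero.

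The second is Gaussian approximation [3], which underlies the Monte Carlo method recommended in [2]. For bounded summands with unrestricted covariance, its optimal worst-case error is now known to be of order $\tau(\ln p)^{3/2}$; see Chernozhukov, Chetverikov, Kato and Koike [4], and also [5, 6]. This gives the range $(\ln p)^4=o(n)$ under the above rate for $\tau$, and $(\ln p)^3=o(n)$ at best. The range $(\ln p)^2=o(n)$ is reached in [7] under a correlation gap combined with a moment cancellation condition.

The third is resampling without a Gaussian intermediary. Deng and Zhang [8] obtain bootstrap consistency this way for $(\ln p)^5=o(n)$. Deng [9] shows that slightly inflated bootstrap quantiles can be conservative up to $\ln p=o(n)$ under suitable conditions. Barber and Janson [10] control the level of an arbitrary statistic by sampling conditionally on a randomly perturbed estimator, generally by Markov chain Monte Carlo. Their method does not estimate the unconditional null distribution.

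This article determines when that distribution can be estimated. We replace the Gaussian vectors in the Monte Carlo method of [2] by errors drawn from the fitted model. For fixed $s$ and balanced leverages, the error is at most a constant times
$$\omega\,(\tau+n^{-1/4}),$$
where $\omega$ is the expected maximum of the standardized scores. The dimension $p$ does not appear. For Gaussian approximation, a factor $\ln p$ is unavoidable even when the expected maximum is bounded [4]. Our bound gives exact level for $(\ln p)^2=o(n)$, with arbitrary correlation and skewed responses, and we prove that this range is optimal.

Two limitations should be stated. First, unlike [3–9], we use the fact that the responses come from a known exponential family. We assume bounded linear predictors, the case in which [2] verifies its cumulant condition, and we assume small leverages in place of its Lipschitz condition. Second, we prove optimality of the range but not of the rate. For small $p$, the Gaussian bound in [4] is smaller than ours.

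Section 2 states the positive results, Section 3 shows that their ranges cannot be enlarged, and Section 4 concludes. The assumptions and proofs are in the Appendix.

## 2 The Null Distribution of the Collinearity Statistic

Under $H_0$, the $Y_i$ are independent with densities $\exp(y\eta_i-b(\eta_i))$ relative to a fixed measure, where $\boldsymbol\eta=\mathbf X_{\mathcal S}\boldsymbol\beta_{\mathcal S}$ and $\mathbf X_{\mathcal S}=[\mathbf v_j,\ j\in\mathcal S]$. A known dispersion parameter can be absorbed by rescaling $Y_i$ and $b$.

Let $\mu_i=b'(\eta_i)$ and $\mathbf D=\operatorname{diag}(b''(\eta_i))^{1/2}$. Let $\boldsymbol\Pi^\perp$ project onto the orthogonal complement of $\operatorname{Span}\{\mathbf D\mathbf X_{\mathcal S}\}$, and define
$$\mathbf d_j:=\frac{\boldsymbol\Pi^\perp\mathbf D\mathbf v_j}{\|\boldsymbol\Pi^\perp\mathbf D\mathbf v_j\|},\qquad \boldsymbol\xi:=\mathbf D^{-1}(\mathbf Y-\boldsymbol\mu).$$
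A hat denotes evaluation at the maximum likelihood estimator (MLE) of the null model. Other quantities are evaluated at $\boldsymbol\beta^*_{\mathcal S}$, and maxima over $j$ run through $\mathcal S^c$. By the score equation, the statistic of [2] equals
$$T_n=n\max_j\frac{\langle\hat{\mathbf d}_j,\hat{\boldsymbol\xi}\rangle^2}{\|\hat{\boldsymbol\xi}\|^2}.$$
We set a statistic to zero whenever it is undefined.

The design enters through three numbers:
$$\ell:=\max_i\big[\mathbf X_{\mathcal S}(\mathbf X_{\mathcal S}^\top\mathbf X_{\mathcal S})^{-1}\mathbf X_{\mathcal S}^\top\big]_{ii},\qquad \tau:=\max_j\|\mathbf d_j\|_\infty,\qquad \omega:=\mathbb E\max_j|\langle\mathbf d_j,\boldsymbol\xi\rangle|.$$
The largest leverage $\ell$ is at least $s/n$. If $\tau^2\ln p\le1$, then $\omega=O(\sqrt{\ln p})$, and $\omega$ can be much smaller for correlated predictors.

Fix a level $\alpha\in(0,1)$. The analytic critical value of [2] is based on
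$$q(n)=2\ln\frac{p}{\alpha\sqrt\pi}-\ln\ln\frac{2p}{\alpha}.$$

**Theorem 1 (Range of the analytic critical value)** *Let $H_0$ and Assumption 1 hold, and let $p\to\infty$. Suppose that*
$$\tau^2\ln p\to0,\qquad s\ell=o(\ln p),\qquad s\ell^2\to0.$$
*Then $\mathbb P[T_n\ge(1+\varepsilon)q(n)]\to0$ for every $\varepsilon>0$.*

For fixed $s$ and $\ell\to0$, the conclusion of [2, Theorem 2] therefore holds for $(\ln p)^2=o(n)$ when $\tau=O(\sqrt{\ln(p)/n})$. It holds for $\ln p=o(n)$ when $\tau=O(n^{-1/2})$.

To attain level $\alpha$, draw $\mathbf Y^\star$ from the fitted null model and compute
$$\boldsymbol\Theta:=\hat{\mathbf D}^{-1}(\mathbf Y^\star-\hat{\boldsymbol\mu}),\qquad T_n^\star:=n\max_j\frac{\langle\hat{\mathbf d}_j,\boldsymbol\Theta\rangle^2}{\|\hat{\boldsymbol\Pi}^\perp\boldsymbol\Theta\|^2}.\tag{1}$$
The method of [2] uses the same formula with $\boldsymbol\Theta\sim\mathcal N(\mathbf 0,\mathbf I_n)$. No refitting is needed, so $m$ draws still cost $O(nmp)$ once the $\hat{\mathbf d}_j$ are available. Write $\mathbb P^\star$ for probability conditional on $\mathbf Y$, and $\hat q$ for the $1-\alpha$ quantile of $T_n^\star$ under $\mathbb P^\star$. The following is our main result.

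**Theorem 2 (Dimension-free calibration)** *Let $H_0$ and Assumptions 1 and 2 hold.*

*(a) For all $n$, $p$ and $s$,*
$$\mathbb E\sup_t\big|\mathbb P^\star[T_n^\star\le t]-\mathbb P[T_n\le t]\big|\le C\,\omega\,\big(\tau+(s\ell)^{1/4}\big),$$
*where $C$ depends only on the family and the interval in Assumption 1. If the right side tends to zero, then $\mathbb P[T_n>\hat q]\to\alpha$.*

*(b) Let $\varepsilon=\varepsilon_n\in(0,1)$ satisfy $\sqrt{s\ell}/\varepsilon\to0$. Then, with no condition on $p$, $\tau$ or $\omega$,*
$$\mathbb P[T_n>(1+\varepsilon)\hat q+\varepsilon]\le\alpha+o(1),\qquad \mathbb P[T_n>(1-\varepsilon)\hat q-\varepsilon]\ge\alpha-o(1).$$

*Both parts also hold if $T_n^\star$ is obtained by recomputing $T_n$ from $\mathbf Y^\star$.*

**Corollary 1 (Exact level)** *Under the assumptions of Theorem 2, let $\tau=O(\sqrt{\ln(p)/n})$ and $\ell=O(s/n)$. If $(s\ln p)^2=o(n)$, then $\mathbb P[T_n>\hat q]\to\alpha$.*

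Indeed, the bound in part (a) is then $O\big((s\ln p/\sqrt n)^{1/2}\big)$. Using $m$ draws adds $O_{\mathbb P}(m^{-1/2})$ to the uniform error of the simulated distribution function, so the asymptotic conclusions persist whenever $m\to\infty$.

The proof uses no Gaussian approximation. A small change in the natural parameters is dominated, in convex order, by a small dilation of the centered errors. This controls the expectation of every convex function of the errors, regardless of $p$. An anti-concentration inequality that involves only $\tau$ and $\omega$ then converts these expectations into probabilities.

## 3 Comparison with Gaussian Critical Values and Optimality

We now give examples at the boundaries of the preceding results. All of them satisfy $H_0$ and Assumptions 1 and 2.

**Theorem 3 (Sharpness of the ranges)** *Let $n,p\to\infty$ with $p>s$. In (c) and (d), let $n$ be even.*

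*(a) If $\ln p\le n/25$, there are logistic models with $s=1$, $\ell=1/n$ and $\tau^2\ln p=O(1)$ for which $\mathbb P[T_n\ge4q(n)]\to1$.*

*(b) If $s^2\ge20n\ln p$, $s^3=o(n^2)$ and $n/s$ is an even integer, there are Poisson models with $\ell=s/n$ and $\tau=n^{-1/2}$ for which $\mathbb P[T_n\ge2q(n)]\to1$.*

*(c) If $(\ln p)^4/n\to\infty$ and $(\ln p)^2/n\to0$, there are logistic models with $s=2$, $\ell=2/n$ and $\tau=O(\sqrt{\ln(p)/n})$ for which the test calibrated by Gaussian $\boldsymbol\Theta$ in (1) rejects with probability tending to one.*

*(d) If $\liminf(\ln p)^2/n>0$, there are logistic designs with $s=2$, $\ell=2/n$ and $\tau=O(\sqrt{\ln(n)/n})$, and two contiguous sequences of null models, with the following property. No estimator of $t\mapsto\mathbb P[T_n\le t]$ is consistent in the supremum norm under both sequences.*

**The analytic critical value.** Parts (a) and (b) show that neither of the first two conditions of Theorem 1 can be weakened from $o$ to $O$. Taking $\ln p$ of order $\sqrt n$, and then of order $n$, in (a) shows that both ranges stated after Theorem 1 are optimal.

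**Gaussian simulation.** On the designs in (c), the Monte Carlo test of [2] has limiting level one. By Corollary 1, the test based on $\hat q$ has limiting level $\alpha$ on the same designs.

**Arbitrary estimators.** Take $\ln p$ of order $\sqrt n$ in (d). Then $\omega\tau\to0$ and $\omega(s\ell)^{1/4}=O(1)$. Thus the second term in Theorem 2(a) marks the point at which the null distribution can no longer be estimated by any method.

## 4 Conclusion

For fixed $s$, balanced leverages and the rate for $\tau$ used in [2], the null distribution of the collinearity statistic can be estimated uniformly over designs and coefficients exactly when $(\ln p)^2=o(n)$. Simulation from the fitted model attains this range, while Gaussian simulation can fail as soon as $(\ln p)^4/n\to\infty$. A vanishing inflation of the simulated critical value controls the level for all $p$. The optimal rate in Theorem 2(a), including its dependence on $s$, remains open.

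## Appendix A Technical Arguments

### Assumptions

The matrix $\mathbf X_{\mathcal S}$ has full column rank, and no $\mathbf v_j$ with $j\in\mathcal S^c$ lies in its span. The exponential family is fixed and nondegenerate. Let $\mathcal I$ be the interior of its natural parameter space.

1. **Bounded Linear Predictors.** All $\eta_i(\boldsymbol\beta^*_{\mathcal S})$ lie in a fixed compact interval $\mathcal K\subset\mathcal I$.

2. **Bounded Mean Excess.** For every compact subset of $\mathcal I$ there is a constant $K$ such that, for $\eta$ in that subset, the error $e=Y-b'(\eta)$ satisfies
$$\mathbb E_\eta(\pm e-t)_+\le K\,\mathbb P_\eta[\pm e>t],\qquad t\ge0.$$
This holds for all bounded responses and for the Gaussian, Poisson, gamma and negative binomial families.

### Notation and moment bounds

Positive constants $c,C$ depend only on the family and $\mathcal K$. Put $L=\ln p$. Choose $r>0$ so that the closed $2r$-neighborhood of $\mathcal K$ lies in $\mathcal I$. Call $\boldsymbol\beta_{\mathcal S}$ *regular* if all its linear predictors are within $r$ of $\mathcal K$.

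After reparametrizing, we may take $\mathbf X_{\mathcal S}=\mathbf Q$ with $\mathbf Q^\top\mathbf Q=\mathbf I_s$. Its rows satisfy $\|\mathbf x_i\|^2\le\ell$ and $\sum_i\|\mathbf x_i\|^2=s$. For a regular coefficient and a response drawn from it, define
$$\mathbf e=\mathbf Y-\boldsymbol\mu,\qquad \mathbf u_j=\mathbf D^{-1}\mathbf d_j,\qquad M=\max_j|\langle\mathbf u_j,\mathbf e\rangle|,\qquad \mathbf J=\mathbf Q^\top\mathbf D^2\mathbf Q,$$
$$\boldsymbol\delta^\circ=\mathbf Q\mathbf J^{-1}\mathbf Q^\top\mathbf e,\qquad A=\|\boldsymbol\delta^\circ\|_4^2,\qquad B=\|\boldsymbol\delta^\circ\|_\infty+\sqrt\ell A+\big|\|\boldsymbol\xi\|^2/n-1\big|.$$
Then $\mathbf Q^\top\mathbf D^2\mathbf u_j=\mathbf 0$ and $\|\mathbf D\mathbf u_j\|=1$, while $\|\mathbf u_j\|$ and $\|\mathbf J^{-1}\|$ are at most $C$.

Taylor expansion of $b$ gives
$$\ln\mathbb E\exp\langle\mathbf t,\mathbf e\rangle\le\tfrac12\|\mathbf D\mathbf t\|^2(1+C\|\mathbf t\|_\infty),\qquad\|\mathbf t\|_\infty\le r.\tag{A1}$$
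Taking $\mathbf t=\pm c\sqrt L\,\mathbf u_j$ shows that $\omega\le C\sqrt L$ when $\tau^2L\le1$.

The bound (A1) also gives $\mathbb E|\langle\mathbf t,\mathbf e\rangle|^k\le C\|\mathbf t\|^k$ for $1\le k\le6$. By Hölder's inequality, $\mathbb E|\langle\mathbf t,\mathbf e\rangle|\ge c\|\mathbf t\|$, and so $\omega\ge c$. Since $e_i$ is centered, the Paley–Zygmund inequality applied to its positive and negative parts gives a constant $c_0\in(0,1)$ with
$$\mathbb P[\pm\xi_i\ge c_0]\ge c_0.\tag{A2}$$
Finally, $\mathbb E|\delta_i^\circ|^k\le C\|\mathbf x_i\|^k$ and $\|\boldsymbol\delta^\circ\|_\infty\le C\sqrt\ell\,\|\mathbf Q^\top\mathbf e\|$. Since $1/n\le s\ell$, it follows that
$$\mathbb EA^2+\mathbb EB^2\le Cs\ell,\qquad \mathbb E\|\boldsymbol\delta^\circ\|_\infty^6\le Cs\ell^2.\tag{A3}$$

### Proof of Theorem 1

By (A3) and the law of large numbers, $A=o_{\mathbb P}(\sqrt L)$ and $B=o_{\mathbb P}(1)$. Lemma 1 below therefore gives
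$$\sqrt{T_n}\le(1+o_{\mathbb P}(1))M+o_{\mathbb P}(\sqrt L).$$
Let $\lambda^2=(2+\varepsilon)L$, so that $\lambda\tau\to0$. Chernoff's bound and (A1) give
$$\mathbb P[M\ge\lambda]\le2p\exp\big(-\tfrac12\lambda^2(1-o(1))\big)\to0.$$
Since $(1+\varepsilon)q(n)=(2+2\varepsilon+o(1))L$, the theorem follows. ∎

**Lemma 1 (Uniform linearization)** *At a regular coefficient, suppose that $B\le c$. Then the MLE exists, and $\boldsymbol\delta=\hat{\boldsymbol\eta}-\boldsymbol\eta$ satisfies $\|\boldsymbol\delta\|_\infty\le CB\le r$ and $\|\boldsymbol\delta\|_4^2\le4A$. Moreover,*
$$|\sqrt{T_n}-M|\le C(BM+A).$$

*Proof.* We use a fixed point argument of the kind familiar from [11]. For $\|\boldsymbol\delta\|_\infty\le r$, put
$$R_i(\boldsymbol\delta)=b'(\eta_i+\delta_i)-b'(\eta_i)-b''(\eta_i)\delta_i,$$
so that $\|\mathbf R(\boldsymbol\delta)\|\le C\|\boldsymbol\delta\|_4^2$. With $\boldsymbol\delta=\boldsymbol\delta^\circ+\mathbf Q\boldsymbol\gamma$, the score equation reads
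$$\boldsymbol\gamma=-\mathbf J^{-1}\mathbf Q^\top\mathbf R(\boldsymbol\delta^\circ+\mathbf Q\boldsymbol\gamma).$$
On the ball $\|\boldsymbol\gamma\|\le C_1A$ we have $\|\mathbf Q\boldsymbol\gamma\|_\infty\le C_1B$ and $\|\mathbf Q\boldsymbol\gamma\|_4^2\le C_1^2BA$. Hence $\|\boldsymbol\delta\|_4^2\le4A$ if $C_1^2B\le1$. Choose $C_1$ large and then $c$ small. The right side of the equation then maps the ball into itself. Brouwer's theorem gives a solution, which is the MLE by strict concavity.

Rescaling $\mathbf v_j$, or adding to it a vector in the span of $\mathbf Q$, does not change $T_n$. We may thus replace $\mathbf v_j$ by $\mathbf u_j$, and the score equation gives
$$\sqrt{T_n}=\max_j\frac{|\langle\mathbf u_j,\mathbf Y-\hat{\boldsymbol\mu}\rangle|}{\kappa_j\,\|\hat{\boldsymbol\xi}\|/\sqrt n},\qquad \kappa_j:=\min_{\boldsymbol\gamma}\|\hat{\mathbf D}(\mathbf u_j-\mathbf Q\boldsymbol\gamma)\|.$$
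With $\mathbf D$ in place of $\hat{\mathbf D}$, the minimum equals one. Since $\hat D_{ii}/D_{ii}=1+O(B)$, we get $\kappa_j=1+O(B)$ uniformly in $j$. Also $\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|_\infty\le CB$, so $\|\hat{\boldsymbol\xi}\|/\sqrt n=1+O(B)$.

Finally, $\mathbf Y-\hat{\boldsymbol\mu}=\mathbf e-\mathbf D^2\boldsymbol\delta-\mathbf R(\boldsymbol\delta)$ and $\langle\mathbf u_j,\mathbf D^2\boldsymbol\delta\rangle=0$. The numerator is therefore $|\langle\mathbf u_j,\mathbf e\rangle|+O(A)$. ∎

### Proof of Theorem 2

We use Lemmas 2–4, which are stated and proved after this argument. Put $\nu=\sqrt{s\ell}$ and $H=A+B+\nu$, so that $\mathbb EH\le C\nu$. Let $F$ be the distribution function of $\sqrt{T_n}$, and let $\hat F$ be that of $\sqrt{T_n^\star}$ under $\mathbb P^\star$. Throughout, $0<x\le\omega$.

**Linearizing the observed statistic.** Lemma 3 gives $\mathbb EM^2\le C\omega^2$. By Lemma 1, (A3), and the Markov and Cauchy–Schwarz inequalities,
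$$\mathbb P\big[|\sqrt{T_n}-M|>x\big]\le C\nu\omega/x.\tag{A4}$$

**Comparing the two error laws.** Work on the event $B\le c$, where the MLE is regular. Let $\mathbf e^\star=\mathbf Y^\star-\hat{\boldsymbol\mu}$ and
$$M'=\max_j|\langle\mathbf u_j,\mathbf e^\star\rangle|,$$
with $\mathbf u_j$ still evaluated at the true coefficient. Apply Lemma 2 to the convex function $\mathbf e\mapsto(\max_j|\langle\mathbf u_j,\mathbf e\rangle|-t)_+$. For some $1\le\lambda\le1+CB$ and every $t\in\mathbb R$,
$$\mathbb E^\star(M'-t)_+\le\mathbb E(\lambda M-t)_+\le\mathbb E(M-t)_++(\lambda-1)\omega,$$
where $\lambda$ is held fixed in the middle expectation. In particular $\mathbb E^\star M'\le C\omega$, and Lemma 3 gives $\mathbb E^\star M'^2\le C\omega^2$. Reversing the roles of the two laws, we obtain
$$\sup_t\big|\mathbb E^\star(M'-t)_+-\mathbb E(M-t)_+\big|\le CB\omega.$$
The function $y\mapsto\big((y-t+x)_+-(y-t)_+\big)/x$ lies between $\mathbb I\{y>t\}$ and $\mathbb I\{y>t-x\}$. Hence
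$$\mathbb P^\star[M'>t]\le\mathbb P[M>t-x]+CB\omega/x,\tag{A5}$$
and the same holds with the two laws exchanged.

**Linearizing the simulated statistic.** Let $M^\star,\boldsymbol\delta^\star,A^\star,B^\star$ be the versions of $M,\boldsymbol\delta^\circ,A,B$ formed from $\mathbf Y^\star$ at the MLE. They satisfy (A3) under $\mathbb P^\star$. We have $\kappa_j\hat{\mathbf u}_j=\mathbf u_j-\mathbf Q\hat{\mathbf J}^{-1}\mathbf Q^\top\hat{\mathbf D}^2\mathbf u_j$. Since $\mathbf Q^\top\mathbf D^2\mathbf u_j=\mathbf 0$, this gives
$$\kappa_j\langle\hat{\mathbf u}_j,\mathbf e^\star\rangle=\langle\mathbf u_j,\mathbf e^\star\rangle-\langle\mathbf u_j,(\hat{\mathbf D}^2-\mathbf D^2)\boldsymbol\delta^\star\rangle.$$
The last term has absolute value at most $C\|\boldsymbol\delta\|_4\|\boldsymbol\delta^\star\|_4\le C(A+A^\star)$. Thus
$$|M^\star-M'|\le C(BM'+A+A^\star).$$

For the statistic (1), $\sqrt{T_n^\star}=M^\star/\rho$, where $\rho^2=\|\hat{\boldsymbol\Pi}^\perp\boldsymbol\Theta\|^2/n$. The fourth moment bounds give
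$$\mathbb E^\star(\rho^2-1)^2\le C(1/n+s^2/n^2)\le C\nu^2.$$
When $|\rho^2-1|\le c$, we have
$$|\sqrt{T_n^\star}-M'|\le C\big((B+|\rho^2-1|)M'+A+A^\star\big).$$
For the recomputed statistic, Lemma 1 applied at the MLE gives the same inequality with $B^\star$ in place of $|\rho^2-1|$. In either case,
$$\mathbb P^\star\big[|\sqrt{T_n^\star}-M'|>x\big]\le CH\omega/x.\tag{A6}$$

Combining (A4)–(A6), we find that for all $t$,
$$F(t-3x)-CH\omega/x\le\hat F(t)\le F(t+3x)+CH\omega/x.\tag{A7}$$
After enlarging $C$, this also holds when $B>c$, because then $H\omega/x\ge c$.

**Proof of (a).** If $\sqrt\nu>\omega$, the claimed bound is trivial, since $\omega\ge c$. Otherwise take $x=\sqrt\nu$. Lemma 4 and (A4) give
$$F(t+3x)-F(t-3x)\le C\omega(\tau+\sqrt\nu).\tag{A8}$$
By (A7), $\sup_t|\hat F(t)-F(t)|\le C\omega(\tau+\sqrt\nu+H/\sqrt\nu)$. Taking expectations proves the bound.

Suppose that the bound tends to zero. Fix $0<a<\min(\alpha,1-\alpha)/2$, and let $t_\pm$ be the $1-\alpha\pm a$ quantiles of $F$. With probability tending to one, $t_-\le\sqrt{\hat q}\le t_+$. By (A8), the largest atom of $F$ tends to zero. Hence $|\mathbb P[T_n>\hat q]-\alpha|\le a+o(1)$, and $a$ is arbitrary.

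**Proof of (b).** Keep $a$ and $t_\pm$ as above. By (A4) with $x=\omega/2$,
$$\mathbb P[M\le t_-+\omega/2]\ge(1-\alpha)/2-o(1).$$
Since $\operatorname{Var}M\le C$, Chebyshev's inequality gives $\omega\le C_\alpha(1+t_-)$ for large $n$. We can therefore take $x=c_\alpha\varepsilon\omega$ with $3x\le\varepsilon(1+t_-)/10$.

Now $H\omega/x=o_{\mathbb P}(1)$, so (A7) shows that, with probability tending to one,
$$t_--\frac{\varepsilon}{10}(1+t_-)\le\sqrt{\hat q}\le t_++\frac{\varepsilon}{10}(1+t_+).$$
The first inequality implies $t_-\le\sqrt{\hat q}+\varepsilon(1+\sqrt{\hat q})/9$. Squaring gives
$$t_-^2\le(1+\varepsilon)\hat q+\varepsilon,\qquad (1-\varepsilon)\hat q-\varepsilon<t_+^2.$$
Since $\mathbb P[T_n>t_-^2]\le\alpha+a$ and $\mathbb P[T_n\ge t_+^2]\ge\alpha-a$, both claims follow. ∎

**Lemma 2 (Convex order)** *Let $\mathbf e$ and $\mathbf e'$ be the centered errors at two regular coefficients, with linear predictors $\boldsymbol\eta$ and $\boldsymbol\eta'$. Put $\lambda=\exp(C\|\boldsymbol\eta-\boldsymbol\eta'\|_\infty)$. Under Assumption 2, $\mathbb Ef(\mathbf e')\le\mathbb Ef(\lambda\mathbf e)$ for every convex Lipschitz function $f$.*

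*Proof.* By independence, we may replace one coordinate at a time, so let $n=1$. By mollification, we may take $f$ smooth. For variable $\eta$ and $\lambda>0$, put $\psi(y)=f(\lambda y)$ and $G(\eta,\lambda)=\mathbb E_\eta\psi(Y-b'(\eta))$. Then
$$\partial_\eta G=\mathbb E[e\psi(e)-b''(\eta)\psi'(e)],\qquad \lambda\,\partial_\lambda G=\mathbb E[e\psi'(e)].$$
We claim that $|\partial_\eta G|\le C\lambda\,\partial_\lambda G$.

Both expressions are linear in $\psi$ and vanish for affine $\psi$. Up to an affine function, $\psi$ is a nonnegative mixture of the functions $(\pm y-t)_+$ with $t\ge0$. It suffices to treat $(y-t)_+$, since the other case follows on replacing $e$ by $-e$.

Assumption 2, used twice, gives
$$\mathbb E(e-t)_+^2=2\int_t^\infty\mathbb E(e-y)_+\,dy\le2K^2\,\mathbb P[e>t].$$
As $e(e-t)_+=t(e-t)_++(e-t)_+^2$, the first expression has absolute value at most $C(1+t)\mathbb P[e>t]$. The second equals $\mathbb E[e\,\mathbb I\{e>t\}]$. This is at least $\max(t,c)\,\mathbb P[e>t]$, because $\mathbb E[e\mid e>t]\ge\mathbb E[e\mid e>0]\ge c$ by (A2). The claim follows.

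Hence $G$ is nondecreasing along the segment from $(\eta',0)$ to $(\eta,C\|\boldsymbol\eta-\boldsymbol\eta'\|_\infty)$ in the coordinates $(\eta,\ln\lambda)$. ∎

**Lemma 3 (Variance)** *Let Assumption 2 hold. At a regular coefficient, any finite family of vectors $\mathbf t_j$ satisfies $\operatorname{Var}\max_j|\langle\mathbf t_j,\mathbf e\rangle|\le C\max_j\|\mathbf t_j\|^2$.*

*Proof.* This is a case of the convex Poincaré inequality of Bobkov and Götze [12]. We include a short proof. Let $f$ be convex and Lipschitz on $\mathbb R$, let $g$ be any choice of subgradient, and put $h(y)=f(y)-f(0)-g(0)y$.

On $(0,\infty)$, the left derivative satisfies $0\le h'\le g-g(0)$. The product $hh'$ is a nonnegative mixture of the indicators $\mathbb I\{y>t\}$ with $t\ge0$. Assumption 2 therefore gives
$$\mathbb E[h(e)^2;e>0]=2\int_0^\infty h(y)h'(y)\,\mathbb P[e>y]\,dy\le2K\,\mathbb E[h(e)h'(e);e>0].$$
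By Cauchy–Schwarz, the left side is at most $4K^2\,\mathbb E(g(e)-g(0))^2$. The negative half-line is treated in the same way. Monotonicity of $g$ and (A2) give $g(0)^2\le C\,\mathbb Eg(e)^2$. Thus $\operatorname{Var}f(e)\le C\,\mathbb Eg(e)^2$.

Apply this to each coordinate in the Efron–Stein inequality, using a maximizing vector $\pm\mathbf t_j$ as the subgradient. ∎

**Lemma 4 (Anti-concentration)** *For all $t\in\mathbb R$ and $x\ge0$,*
$$\mathbb P[t\le M\le t+x]\le C(x+\tau)\,\omega.$$

For Gaussian maxima, such a bound holds without $\tau$ [13], and boundary estimates for non-Gaussian sums appear in [4]. Our proof uses the exchangeable-pair form of Stein's concentration inequality method [14].

*Proof.* Let $\mathcal D=\{\pm\mathbf d_j\}$, and choose $\mathbf a=\mathbf a(\boldsymbol\xi)\in\mathcal D$ with $M=\langle\mathbf a,\boldsymbol\xi\rangle$. Let $M_i$ be the maximum after $\xi_i$ is replaced by an independent copy $\xi_i'$. Then $M_i-M\ge a_i(\xi_i'-\xi_i)$, so
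$$\sum_i\mathbb E[M_i-M\mid\boldsymbol\xi]\ge-M.$$
Put $f(y)=\min\{(y-t)_+,x+\tau\}$. Since $(M,M_i)$ is exchangeable,
$$\sum_i\mathbb E\big[(M_i-M)(f(M_i)-f(M))\big]=-2\sum_i\mathbb E\big[f(M)(M_i-M)\big]\le2(x+\tau)\omega.\tag{A9}$$

Every product on the left is nonnegative. Let $E=\{t\le M\le t+x\}$. On $E$, if $a_i\xi_i\le0$ and $a_i\xi_i'\ge c_0|a_i|$, then the $i$th product is at least $c_0^2a_i^2$. Define
$$V(\mathbf d)=\sum_i\Big((d_i)_+^2\,\mathbb I\{\xi_i\le0\}+(-d_i)_+^2\,\mathbb I\{\xi_i\ge0\}\Big).$$
By (A2) and (A9), $c_0^3\,\mathbb E[V(\mathbf a);E]\le2(x+\tau)\omega$. For each fixed $\mathbf d\in\mathcal D$ we have $\mathbb EV(\mathbf d)\ge c_0$. Consequently,
$$c_0\,\mathbb P[E]\le2c_0^{-3}(x+\tau)\omega+\mathbb E\max_{\mathbf d\in\mathcal D}|V(\mathbf d)-\mathbb EV(\mathbf d)|.$$

To bound the last term, let $\sigma_i$ be independent random signs and put $W=\mathbb E\max_{\mathcal D}|\sum_i\sigma_id_i|$. The contraction inequality [15, Theorem 4.12] states that
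$$\mathbb E\max_{\mathcal D}\Big|\sum_i\sigma_i\phi_i(d_i)\Big|\le2\Lambda W$$
for $\Lambda$-Lipschitz functions $\phi_i$ vanishing at zero. Given $\boldsymbol\xi$, the summands of $V$ are such functions on $[-\tau,\tau]$, with $\Lambda=2\tau$. By symmetrization, the last term is therefore at most $8\tau W$.

Finally, contraction, Jensen's inequality and symmetrization give
$$W\min_i\mathbb E|\xi_i|\le2\,\mathbb E\max_{\mathcal D}\Big|\sum_i\sigma_i\xi_id_i\Big|\le4\omega.$$
Thus $W\le C\omega$, which completes the proof. ∎

### Proof of Theorem 3

In each example, we repeat candidate predictors as needed to have exactly $p-s$ of them.

**Proof of (a).** Take an intercept-only model with success probability $1/100$. Form $k=\lfloor\ln(p-1)/\ln100\rfloor$ disjoint blocks of 100 observations. The candidates are the indicators $\mathbf 1_I$ of the $100^k$ sets $I$ that consist of one observation from each block. Then $\tau^2\le1/k$, and $\|\hat{\boldsymbol\xi}\|^2=n$ whenever the MLE exists.

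Choose $I$ to contain a success from every block that has one. By the law of large numbers,
$$\frac1k\sum_{i\in I}\hat\xi_i\ \xrightarrow{\ \mathbb P\ }\ \frac{1-0.99^{100}-0.01}{\sqrt{0.0099}}>6.2.\tag{A10}$$
Hence $T_n\ge38k$ with probability tending to one. On the other hand, $4q(n)/k\to8\ln100<37$.

**Proof of (b).** Split the observations into $s$ groups of size $k=n/s$. Each null predictor equals $1$ on half of one group, $-1$ on the other half, and $0$ elsewhere. Take $\boldsymbol\beta^*=\mathbf 0$ and the single candidate $\mathbf 1$. Then $\ell=s/n$ and $\tau=n^{-1/2}$.

Let $Z_g$ be the difference of the response totals over the two halves of group $g$. The score equation is $k\sinh\hat\beta_g=Z_g$, so the fitted total of that group is $\sqrt{k^2+Z_g^2}$. Therefore
$$\langle\mathbf 1,\mathbf Y-\hat{\boldsymbol\mu}\rangle=\sum_i(Y_i-1)-\sum_{g=1}^s\frac{Z_g^2}{k+\sqrt{k^2+Z_g^2}}.$$
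Here $k\to\infty$, and $Z_g/\sqrt k$ is asymptotically standard normal with bounded fourth moment. The terms of the last sum are thus independent, with means tending to $1/2$ and bounded variances. Since $s/\sqrt n\to\infty$, the display equals $-(s/2)(1+o_{\mathbb P}(1))$.

As $s\ell^2\to0$, the normalizing factors in the proof of Lemma 1 tend to one in probability. Hence $T_n=(1+o_{\mathbb P}(1))s^2/(4n)$. The claim follows because $s^2/(4n)\ge5L$ and $2q(n)\sim4L$.

**A random construction for (c) and (d).** Use two groups of size $h=n/2$, with the group indicators as null predictors. Let $\hat\pi_1,\hat\pi_2$ be the group means, and put $\hat\sigma_g^2=\hat\pi_g(1-\hat\pi_g)$. Whenever the MLE exists, the part of $\hat{\boldsymbol\xi}$ in each group has mean zero and squared norm $h$.

A *random list* consists of $N=\lfloor p^{1/3}\rfloor$ independent uniform unit vectors in $\mathbf 1^\perp\subset\mathbb R^h$. For a nonzero $\mathbf y\in\mathbf 1^\perp$ that is independent of the list, put
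$$\Gamma(\mathbf y)=\sqrt h\,\max_{\mathbf z\text{ in the list}}\frac{|\langle\mathbf z,\mathbf y\rangle|}{\|\mathbf y\|}.$$
Its law does not depend on $\mathbf y$. We claim that, for a deterministic sequence $0<\gamma_n\le C\sqrt L$,
$$\Gamma(\mathbf y)=\gamma_n\big(1+O_{\mathbb P}(1/L)\big).\tag{A11}$$

A single term of the maximum has density proportional to $(1-x^2/h)^{(h-4)/2}$ on $[0,\sqrt h]$, which is log-concave. Its negative log-survival function $\Lambda$ is therefore convex, with $\Lambda(0)=0$. The variable $\Lambda(\Gamma)$ is a maximum of $N$ standard exponentials, so it equals $\ln N+O_{\mathbb P}(1)$. Concavity of $\Lambda^{-1}$ gives (A11) with $\gamma_n=\Lambda^{-1}(\ln N)$. The bound on $\gamma_n$ follows from the spherical cap inequality: a coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$.

**Proof of (c).** Let both success probabilities be $1/100$. Put a random list in the first group. Put $k=\lfloor L/10\rfloor$ blocks, as in (a), in the second. With $t=\sqrt{L/n}$, take as candidates all vectors $(\pm\mathbf z,\,t\mathbf 1_I)$. There are at most $p-2$ of them for large $n$. By the cap inequality, $\tau\le C\sqrt{L/n}$ with probability tending to one.

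Put $\hat t=t\hat\sigma_2/\hat\sigma_1$. The vectors $\hat{\mathbf d}_j$ are $\big(\pm\mathbf z,\ \hat t(\mathbf 1_I-(k/h)\mathbf 1)\big)/\kappa$, with a normalizing constant $\kappa$ common to all $j$. By (A10) and (A11),
$$\kappa\sqrt{T_n}\ge\gamma_n-O_{\mathbb P}(L^{-1/2})+(6.2-o_{\mathbb P}(1))\,tk.$$

Let $T_n^G$ denote (1) with Gaussian $\boldsymbol\Theta$. After centering, each half of $\boldsymbol\Theta$ has squared norm $h(1+O_{\mathbb P}(n^{-1/2}))$, and $n^{-1/2}=o(1/L)$. The expected maximum of 100 standard normal variables is at most $\sqrt{2\ln100}<3.1$. By (A11) and the law of large numbers,
$$\kappa\sqrt{T_n^G}\le\gamma_n+O_{\mathbb P}(L^{-1/2})+(3.1+o_{\mathbb P}(1))\,tk.$$

The product $tk\sqrt L$ has order $L^2/\sqrt n$ and so tends to infinity. Hence $\mathbb P[T_n^G\ge T_n]\to0$, with the probability averaged over the list. We can therefore fix lists that satisfy both this convergence and the bound on $\tau$. For those lists, $\mathbb P^\star[T_n^G\ge T_n]\to0$ in probability, which proves (c).

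**Proof of (d).** We use a contiguity argument, as in the impossibility results of Leeb and Pötscher [16]. Put an independent random list in each group, and take all candidates $(\mathbf z,\pm\mathbf z')$. Let $\mathbb P_\theta$ denote the model with success probabilities $(1/4+\theta/\sqrt n,\ 1/2)$.

First delete the list vectors whose supremum norm exceeds $C\sqrt{\ln(n)/n}$, so that $\tau$ has the required order. With probability tending to one, this leaves $T_n$ unchanged. To see this, let $\mathbf y$ be the centered response in a group. The component of the maximizing vector along $\mathbf y$ has supremum norm at most $\|\mathbf y\|_\infty/\|\mathbf y\|=O_{\mathbb P}(n^{-1/2})$. Its remaining component has a uniform direction in $\{\mathbf 1,\mathbf y\}^\perp$, to which the cap inequality applies.

Writing $\Gamma_1,\Gamma_2$ for the two maxima, we obtain from (A11), with probability tending to one,
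$$\sqrt{T_n}=\frac{\hat\sigma_1\Gamma_1+\hat\sigma_2\Gamma_2}{\sqrt{\hat\sigma_1^2+\hat\sigma_2^2}}=\gamma_n\big(g(\hat\pi_1,\hat\pi_2)+O_{\mathbb P}(1/L)\big),$$
where
$$g(\pi_1,\pi_2)=\frac{\sigma_1+\sigma_2}{\sqrt{\sigma_1^2+\sigma_2^2}},\qquad \sigma_i^2=\pi_i(1-\pi_i).$$
At $(1/4,1/2)$ we have $\sigma_1<\sigma_2$, so the derivative $\dot g=\partial g/\partial\pi_1$ is positive. Since $1/L=O(n^{-1/2})$, under $\mathbb P_\theta$ we have
$$\sqrt n\,\big(\sqrt{T_n}/\gamma_n-g(1/4,1/2)\big)=\dot g\,\theta+O_{\mathbb P}(1).$$
The asymptotic tail bounds of the last term do not depend on $\theta$. For a sufficiently large fixed $\theta$, there are therefore numbers $t_n$ with
$$\mathbb P_0[T_n>t_n]+\mathbb P_\theta[T_n\le t_n]\le1/4$$
for all large $n$. These probabilities are averaged over the lists, so the inequality holds for some fixed choice of lists.

For that design, the two null distribution functions differ by at least $3/4$ at $t_n$. The Bernoulli product laws $\mathbb P_0$ and $\mathbb P_\theta$ are contiguous. An estimator that approaches the first distribution function under $\mathbb P_0$ also approaches it under $\mathbb P_\theta$, and so it is inconsistent under $\mathbb P_\theta$. ∎
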